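\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{z_{\rm out}}

\title{Unique solvability of tensor absolute value equations\\ and the complexity of finding the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the {\it tensor absolute value equations} (TAVEs) $\A x^{p-1}+\B|x|^{q-1}=b$ in $n\ge3$ unknowns. We first show that the system has exactly one solution for every $b$, and keeps this property under small perturbations of the tensors, if and only if $p=q$ and the generalized Jacobian is nonsingular away from the origin. We call such systems regular. Our main theorem is that solving a regular system is complete for the class PromiseUEOPL for every fixed even order $p\ge10$, already when $\B=0$ and $\A$ is a P-tensor. Hence, under cryptographic assumptions, no polynomial-time algorithm inverts all explicitly given homogeneous polynomial bijections of degree nine whose Jacobian determinant vanishes only at the origin. In contrast, we prove that a regular symmetric tensor of order four always defines a convex or a concave form, so that its equation can be solved in polynomial time.

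\medskip
\noindent{\bf Keywords} Tensor absolute value equations $\cdot$ Unique solvability $\cdot$ P-tensor $\cdot$ Generalized Jacobian $\cdot$ Computational complexity.
\end{abstract}

\section{Introduction}

For matrices $A,B\in\R^{n\times n}$, the {\it absolute value equations} (AVEs)
\begin{equation}\label{AVE}
Ax+B|x|=b
\end{equation}
have a unique solution for every $b$ exactly when $A+BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$; see \cite{R89,MM06} and the survey \cite{KDHM}. In that case \eqref{AVE} is a linear complementarity problem with a P-matrix. Whether its solution can be found in polynomial time is a long-standing question, for which we know of neither an algorithm nor a hardness theorem.

The multilinear version of \eqref{AVE} is the system of {\it tensor absolute value equations} (TAVEs)
\begin{equation}\label{TAVE}
F(x):=\A x^{p-1}+\B|x|^{q-1}=b,
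\end{equation}
where $\A$ and $\B$ are real $n$-dimensional tensors of orders $p,q\ge2$. Du et al.\ \cite{DZCQ} introduced the case where $p=q$ and $-\B$ is the unit tensor. They obtained a unique positive solution for $b>0$ under an M-tensor hypothesis, and gave a Levenberg--Marquardt method whose limit points are stationary for a merit function. Ling, Yan, He and Qi \cite{LYHQ} treated the general form. They proved existence theorems by degree theory, and observed that the generalized Newton method is well defined where a certain generalized Jacobian is invertible. They asked when the solution is unique for a general $\B$, what happens when $p<q$, and whether the structure allows an algorithm that needs no good starting point.

In this paper we determine, for $n\ge3$, the pairs $(\A,\B)$ for which unique solvability holds and survives small perturbations. There are none when $p\neq q$. When $p=q$, they are the pairs whose generalized Jacobian is nonsingular at every $x\ne0$, which we call {\it regular} (Theorem \ref{T:char}). Regularity is about the best that a solver can hope for. The solution exists and is unique, the Newton step is defined at every nonzero point, and the residual has no spurious local minimum.

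Our main result is that regular systems are nevertheless hard. For every even $p\ge10$, solving them is complete for PromiseUEOPL, the class introduced by Fearnley, Gordon, Mehta and Savani \cite{FGMS} for search problems with a unique solution (Theorem \ref{T:main}). This class contains the uniquely solvable AVEs, and it is hard under cryptographic assumptions \cite{BPR}. Under those assumptions, the tensor analogue of the question about \eqref{AVE} therefore has a negative answer. We also find a class where regularity does make the problem easy: a quartic form in at least three variables whose Hessian is nonsingular off the origin must be convex or concave (Theorem \ref{T:quartic}).

The usual hardness results for explicit polynomial problems, such as those of \cite{HL}, allow instances with no solution or with many. The closest earlier results that we know concern maps given by Boolean circuits: one-permutation discrete contraction \cite{FGMS} and, recently, Tarski fixed points \cite{BFHS}. The first half of our reduction is a smooth version of the pebbling argument that goes back to Bennett \cite{B89} and is used in \cite{BPR,HY,FGMS}. The second half, Theorem \ref{T:sim}, removes the circuit. It produces a list of coefficients of fixed order whose Jacobian is nonsingular at every nonzero point, including the points that encode no correct computation.

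Section \ref{S:pre} collects definitions and quoted results. Section \ref{S:uniq} treats uniqueness and the symmetric case. Section \ref{S:hard} constructs the hard tensors. Section \ref{S:alg} gives a continuation algorithm and proves the main theorem, and Section \ref{S:conc} lists what remains open.

\medskip
\noindent{\bf Notation}. We write $\mathbb T_{m,n}$ for the real tensors of order $m$ and dimension $n$, and $\mathcal I$ for the unit tensor. Tensors are taken symmetric in their last $m-1$ indices, which does not change $F$. The scalar $\A x^m$, the vector $\A x^{m-1}$ and the matrix $\A x^{m-2}$ are obtained by contracting the last indices with $x$. The norm $\|\cdot\|$ is the Euclidean or the spectral norm, $\|\cdot\|_{\rm Frob}$ is the Frobenius norm, and $\D$ denotes the Jacobian matrix. Scalar functions act on vectors componentwise, and $\mathbf e_1$ is the first coordinate vector.

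\section{Preliminaries}\label{S:pre}

We begin with the two notions to be compared. For $x\in\R^n$, let $\V(x)$ be the set of matrices
\[
V=(p-1)\A x^{p-2}+(q-1)\B|x|^{q-2}D,
\]
where $D$ is diagonal, $D_{ii}={\rm sign}(x_i)$ if $x_i\ne0$, and $D_{ii}\in[-1,1]$ otherwise. This set contains the Clarke Jacobian of $F$ at $x$, and also the matrix used in the Newton method of \cite{LYHQ}.

\begin{definition}
The pair $(\A,\B)$ is {\it uniquely solvable} if $F$ is a bijection of $\R^n$. It is {\it stably uniquely solvable} if all sufficiently close pairs are uniquely solvable.
\end{definition}

\begin{definition}
The pair $(\A,\B)$ is {\it regular} if $p=q$ and every $V\in\V(x)$ is nonsingular for every $x\ne0$. It is {\it $\kappa$-regular} if moreover $\|V^{-1}\|\le\kappa$ whenever $\|x\|=1$. A tensor $\A$ is regular if $(\A,0)$ is.
\end{definition}

By compactness, a regular pair is $\kappa$-regular for some $\kappa$, and the regular pairs form an open set. Since $Vx=(p-1)F(x)$, a $\kappa$-regular pair satisfies
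\begin{equation}\label{growth}
\frac{\|x\|^{p-1}}{(p-1)\kappa}\le\|F(x)\|\le\big(\|\A\|_{\rm Frob}+\|\B\|_{\rm Frob}\big)\|x\|^{p-1}.
\end{equation}
Recall that $\A$ is a {\it P-tensor} if $\max_ix_i(\A x^{p-1})_i>0$ for all $x\ne0$. P-tensors belong to the class of ${\rm H}^+$-tensors on which the existence theory of \cite{LYHQ} is built.

We use the basic properties of the degree \cite{FG} and the following classical facts.

\begin{theorem}\label{T:classical}
Let $U:\R^n\to\R^n$ be locally Lipschitz.
\begin{itemize}
\item[\rm(a)] {\rm(Clarke \cite{C76})} If the Clarke Jacobian of $U$ at $x$ contains no singular matrix, then $U$ is a local homeomorphism at $x$.
\item[\rm(b)] {\rm(Hadamard, see \cite{OR})} If $U$ is $C^1$ and $\|\D U(x)^{-1}\|\le L$ for all $x$, then $U$ is a bijection with $L$-Lipschitz inverse.
\item[\rm(c)] {\rm(See \cite{FG})} If $U$ is injective, then $\det\D U$ does not take both signs.
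\end{itemize}
\end{theorem}

We now define the computational problems. All numbers are rational and written in binary.

\begin{definition}
For fixed even $p$, an instance of RTAVE$(p)$ consists of the entries of $\A,\B\in\mathbb T_{p,n}$ with $n\ge3$, a vector $b$, and numbers $\kappa,{\rm Tol}>0$. It is promised that $(\A,\B)$ is $\kappa$-regular. The task is to find $x$ with $\|F(x)-b\|\le{\rm Tol}$.
\end{definition}

\begin{definition}[Sink of verifiable line, see \cite{BPR}]
An instance of SVL consists of Boolean circuits ${\rm Suc}$ and ${\rm Ver}$, a label $v_0\in\{0,1\}^m$, and an integer $T=2^k-1$. Put $v_{t+1}={\rm Suc}(v_t)$. It is promised that, for $0\le t\le T$, ${\rm Ver}(v,t)=1$ if and only if $v=v_t$. The task is to find $v_T$.
\end{definition}

The special form of $T$ is no restriction, since one can append $t$ to the label and repeat the last label.

\begin{theorem}[\cite{FGMS,HY,BPR}]\label{T:svl}
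SVL is complete for PromiseUEOPL. It has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.
\end{theorem}

A positive rational number is called {\it effective} if it is computable in polynomial time from the input at hand. In particular, it and its reciprocal are at most exponential in a polynomial of the input size. A product of polynomially many effective numbers is effective. Whenever we take a parameter ``small enough'' or ``large enough'', it has to satisfy finitely many inequalities with effective coefficients, and we choose it effective.

\section{Uniqueness of solutions for TAVEs}\label{S:uniq}

Our first statement shows that uniqueness is exceptional when the two orders differ.

\begin{proposition}\label{P:mixed}
Let $p\ne q$. If $F$ is injective, then the polynomial $\det(\B y^{q-2})$ vanishes identically.
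\end{proposition}

\begin{proof}
Otherwise it is nonzero at some $y$ with positive coordinates. Let $S$ be diagonal with entries $\pm1$. Then $t^{2-q}\D F(tSy)\to(q-1)\B y^{q-2}S$, as $t\to0^+$ if $p>q$ and as $t\to\infty$ if $p<q$. Since $\det S$ can have either sign, this contradicts Theorem \ref{T:classical}(c).
\end{proof}

\begin{theorem}\label{T:char}
Let $n\ge3$ and $p,q\ge2$. The pair $(\A,\B)$ is stably uniquely solvable if and only if it is regular. In that case $p=q$ is even and $F$ is a homeomorphism.
\end{theorem}

\begin{proof}
Let the pair be regular. By \eqref{growth} and Theorem \ref{T:classical}(a), $F$ is a proper local homeomorphism of $\R^n\setminus\{0\}$ to itself, hence a covering. That space is simply connected, so $F$ is a homeomorphism of $\R^n$. Stability follows because regularity is an open condition. The order is even, since otherwise $F(-x)=F(x)$.

Conversely, let the pair be stably uniquely solvable. Applying Proposition \ref{P:mixed} to $(\A,\B+t\mathcal I)$ for small $t$ shows that $p=q$. By Sard's theorem, $\det\D F\ne0$ at some point with no zero coordinate. Suppose that it is positive there, the other case being the same. It stays positive there for all nearby pairs. By Theorem \ref{T:classical}(c), each nearby pair has $\det\D F\ge0$ on all the open orthants. The determinant of $V$ is continuous in $x$ and affine in each $D_{ii}$. Hence each nearby pair has $\det V\ge0$ for all $x$ and all $V\in\V(x)$.

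Suppose now that some $V\in\V(x)$ is singular, with $\|x\|=1$. There are arbitrarily small matrices $M$ with $\det(V+M)<0$. The homogeneous map
\[
y\mapsto(x^\top y)^{p-2}My-\frac{p-2}{p-1}(x^\top y)^{p-1}Mx
\]
has Jacobian $M$ at $x$. Adding its tensor to $\A$ replaces $V$ by $V+M$, which is a contradiction.
\end{proof}

A nonsingular symmetric matrix can have any signature. In order four this is no longer so.

\begin{theorem}\label{T:quartic}
Let $n\ge3$, and let $\A\in\mathbb T_{4,n}$ be symmetric and regular. Then the matrix $\A x^2$ is positive definite for all $x\ne0$, or negative definite for all $x\ne0$.
\end{theorem}

\begin{proof}
Put $f(y)=\A y^4$. The signature of $\A y^2$ is the same for all $y\ne0$. We show that $f\ge0$ if these matrices have a positive eigenvalue. If they had eigenvalues of both signs, this statement for $\A$ and for $-\A$ would give $f=0$, which is absurd.

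Let $E(y)$ be the sum of the positive eigenspaces of $\A y^2$. These spaces form a vector bundle of positive rank over $\RP^{n-1}$. Consider its projectivization
\[
Z=\{([x],[y]):x\in E(y)\},\qquad\pi:Z\to\RP^{n-1},\quad\pi([x],[y])=[y].
\]
By the Leray--Hirsch theorem \cite[Theorem 4D.1]{H02}, $\pi^*$ is injective on cohomology with $\mathbb Z_2$ coefficients. A map that misses a point of $\RP^{n-1}$ annihilates the class of degree $n-1$. Hence every map homotopic to $\pi$ is surjective.

For a unit vector $x$, define
\[
\varphi_x(y)=\tfrac12\big(f(x+y)+f(x-y)\big)-f(x)=6\,x^\top(\A y^2)x+f(y).
\]
Its gradient $2\big(\A(x+y)^3-\A(x-y)^3\big)$ is nonzero for $y\ne0$ by Theorem \ref{T:char}. By \eqref{growth}, the norm of the gradient tends to infinity with $\|y\|$, uniformly in $x$. On the compact set $Z$, with unit representatives, $x^\top(\A y^2)x$ is positive. So there are $\rho,c>0$ with $\varphi_x(\rho y)\ge c$ on $Z$. Solve
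\[
y'(t)=\nabla\varphi_x(y(t))/\|\nabla\varphi_x(y(t))\|^2,\qquad y(0)=\rho y.
\]
The vector field is bounded on $\{\varphi_x\ge c\}$. Thus the solution exists for all $t\ge0$, and $\varphi_x(y(t))\ge c+t$. In particular $y(t)\ne0$, and $\|y(t)\|\to\infty$ uniformly on $Z$. The solution is even in $x$ and odd in $y$. Therefore $([x],[y])\mapsto[y(t)]$ is well defined and homotopic to $\pi$, and so it is surjective for every $t$. Finally, $\varphi_x(y(t))>0$ gives
\[
f\big(y(t)/\|y(t)\|\big)\ge-6\|\A\|_{\rm Frob}/\|y(t)\|^2.
\]
Letting $t\to\infty$, we obtain $f\ge0$ on the unit sphere.
\end{proof}

\begin{corollary}\label{C:quartic}
RTAVE$(4)$ with $\A$ symmetric and $\B=0$ is solvable in polynomial time.
\end{corollary}

\begin{proof}
The solution minimizes whichever of $\pm(\frac14\A x^4-b^\top x)$ is convex, and it lies in a ball of effective radius by \eqref{growth}. The ellipsoid method \cite{GLS} finds a point of nearly minimal value. The gradient has an effective Lipschitz constant near that ball, so the residual at this point is small.
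\end{proof}

\begin{exam}
Both the dimension and the order matter in Theorem \ref{T:quartic}. The binary quartic ${\rm Re}(x_1+{\rm i}x_2)^4$ has a nonsingular indefinite Hessian off the origin. So does the sextic
\[
\|u\|^6-\|v\|^6+\tfrac14\big(\|u\|^2\|v\|^4-\|u\|^4\|v\|^2\big),\qquad(u,v)\in\R^j\times\R^{n-j},\quad0<j<n.
\]
Indeed, its Hessian in $u$ is at least $(6\|u\|^4-3\|u\|^2\|v\|^2+\frac12\|v\|^4)I$, which is positive definite, and its Hessian in $v$ is negative definite in the same way.
\end{exam}

\section{Construction of hard regular tensors}\label{S:hard}

The construction has two parts. We first encode a verifiable line in a $C^1$ map given by a program, and then replace the program by a tensor.

A {\it program} is a list of variables, the first $N$ of which are the inputs and the last $N$ the outputs. Each variable after the inputs is a rational constant, the sum or the product of two earlier variables, or $t|t|$ for an earlier variable $t$. A program is {\it polynomial} if it does not use $t|t|$. Every program computes a $C^1$ map.

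\begin{definition}
A program computing $g:\R^N\to\R^N$ is {\it $L$-admissible}, where $L\ge1$, if
\begin{itemize}
\item[(i)] $g(x)=0$ for $\|x\|\ge1$, and $\|g\|\le L$ and $\|\D g\|\le L$ everywhere;
\item[(ii)] on input $x$, all variables are at most $L(1+\|x\|)^4$ in modulus;
\item[(iii)] $\|(I-\theta\D g(x))^{-1}\|\le L$ for all $x\in\R^N$ and $\theta\in[0,1]$.
\end{itemize}
\end{definition}

By Theorem \ref{T:classical}(b), such a map has a unique fixed point $x^*$, and
\begin{equation}\label{errbound}
\|x-x^*\|\le L\|x-g(x)\|\qquad\text{for all }x.
\end{equation}

\subsection{From a line to a program}

\begin{proposition}\label{P:line}
From an instance of SVL one can compute in polynomial time a number $L$ and an $L$-admissible program such that, for $1\le i\le m$, we have $x_i^*\ge1/L$ if the $i$-th bit of $v_T$ is $1$, and $x_i^*\le-1/L$ otherwise.
\end{proposition}

\begin{proof}
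Let $N=km$, and split $x\in\R^N$ into registers $x_1,\dots,x_k\in\R^m$. Register $j$ plays the role of the digit $2^{j-1}$ of a binary counter. We use the step function
\[
\sigma(t)=\tfrac12+t|t|-2(t-\tfrac12)|t-\tfrac12|+(t-1)|t-1|,
\]
which equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and increases strictly in between, with $\sigma'\le2$. We extend ${\rm Suc}$ and ${\rm Ver}$ to inputs in $[0,1]$ by reading NOT as $1-a$ and AND as $ab$. All their values then lie in $[0,1]$.

{\it Step 1: a map $\phi$.} Put $w_j=\sigma(x_j)$ and $y_{k+1}=v_0$. For $j=k,\dots,1$ define
\begin{gather*}
a_j={\rm Ver}\big(w_j,(e_k,\dots,e_{j+1},1,0,\dots,0)\big)\prod_{i=1}^m\sigma(x_{ji}^2-1),\\
d_j=(2k+1)a_j-k,\qquad e_j=\sigma(d_j),\qquad y_j=e_jw_j+(1-e_j)y_{j+1}.
\end{gather*}
Here the second argument of ${\rm Ver}$ is a list of $k$ binary digits. If $e_k,\dots,e_{j+1}\in\{0,1\}$, it represents the integer $t_j=2^{j-1}+\sum_{i>j}e_i2^{i-1}$. In that case the promise gives
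\begin{equation}\label{read}
a_j>0\ \Longrightarrow\ w_j=v_{t_j},\qquad\quad\|x_j-(6v_{t_j}-3)\|<1\ \Longrightarrow\ a_j=1.
\end{equation}
If all the $e_i$ belong to $\{0,1\}$, it follows that $y_1=v_t$ with $t=\sum_ie_i2^{i-1}$.

Next put $\beta_j(d)=\sigma(d-j)+\sigma(1-j-d)$. Then $\beta_j(d_i)=1$ when $a_i=1$. Moreover, $\beta_j(d)>0$ implies that $\sigma(d)\in\{0,1\}$ and that $\beta_i(d)=1$ for all $i<j$. For $j=1,\dots,k$ define
\begin{gather*}
\alpha_j=\prod_{i>j}\beta_j(d_i),\qquad\mu_j=\sigma(d_j+k),\qquad\hat v_j=\mu_jw_j+(1-\mu_j)\,{\rm Suc}(y_1),\\
\chi_j=\sigma\Big(k+1-j-k\sum_{i<j}\|c_i\|^2\Big),\qquad\phi_j=\alpha_j\chi_j\,(6\hat v_j-3),\qquad c_j=x_j-\phi_j.
\end{gather*}
If $\chi_j>0$, then $\chi_i=1$ and $\|c_i\|<1$ for all $i<j$. The coordinates of $\phi=(\phi_1,\dots,\phi_k)$ lie in $[-3,3]$. Since $\sigma'$ is bounded and supported in $[0,1]$, all these functions have effectively bounded derivatives on $\R^N$. Also, $\phi$ is locally independent of any coordinate of $x$ of modulus greater than $4$. Indeed, if that coordinate lies in $x_i$, then the two step functions through which it enters $w_i$ and $a_i$ are locally constant, and $\chi_j$ vanishes nearby for all $j>i$.

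{\it Step 2: if $\alpha_j\chi_j>0$, then $\hat v_j=v_{t_j}$.} We use induction on $j$. Since $\alpha_j>0$, the integer $t_j$ is defined. If $\mu_j>0$, then $a_j>0$, and so $w_j=v_{t_j}$. It remains to show that ${\rm Suc}(y_1)=v_{t_j}$ if $\mu_j<1$.

In that case $d_j<1-k$, so $e_j=0$ and $\beta_i(d_j)=1$ for $i<j$. We claim that $a_i=1$ for $i=j-1,\dots,1$, in turn. If this is known for the indices between $i$ and $j$, then $\alpha_i=\chi_i=1$. The induction hypothesis gives $\phi_i=6v_{t_i}-3$, and then $\|c_i\|<1$ and \eqref{read} give $a_i=1$. Thus $e_j=0$ and $e_{j-1}=\dots=e_1=1$. Consequently $y_1=v_{t_j-1}$, as required.

If $x=\phi(x)$, then every $\chi_j$ equals $1$. The same downward argument, started at $i=k$, gives $a_i=1$ for all $i$. Hence
\begin{equation}\label{fixphi}
x=\phi(x)\ \Longrightarrow\ x_1=6v_T-3.
\end{equation}

{\it Step 3: the Jacobian of $\phi$.} By Step 2, $\phi_j=\chi_j\ell_j$, where $\ell_j=\alpha_j(6v_{t_j}-3)$ if $\alpha_j>0$ and $\ell_j=0$ otherwise. The factor $\chi_j$ is a function of $c_1,\dots,c_{j-1}$, and $\ell_j$ is a function of $x_{j+1},\dots,x_k$. The function $\ell_j$ is $C^1$ with an effectively bounded derivative, because $t_j$ is locally constant where $\alpha_j>0$ and $\nabla\alpha_j=0$ where $\alpha_j=0$. Therefore
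\[
\D\phi=M_-(I-\D\phi)+M_+,
\]
where $M_-$ and $M_+$ are strictly lower and strictly upper block triangular, with effectively bounded norms.

Call $\Theta$ a {\it staircase} if it is block diagonal of the form ${\rm diag}(I,\dots,I,\vartheta I,0,\dots,0)$ with $\vartheta\in[0,1]$. Then $\Theta M_-\Theta=\Theta M_-$, and so
\[
(I+\Theta M_-)(I-\Theta\D\phi)=I-\Theta M_+.
\]
Since $\Theta M_+$ is nilpotent, there is an effective $C\ge1$ such that $\|\D\phi\|\le C$ and $\|(I-\Theta\D\phi)^{-1}\|\le C$ for every $x$ and every staircase $\Theta$.

{\it Step 4: the map $g$.} Let $\varrho=1/(4C^4)$ and $E={\rm diag}(I,\varrho I,\dots,\varrho^{k-1}I)$. Let $\psi$ be the odd $C^1$ function with $\psi'=1$ on $[0,4]$, $\psi'(t)=5-t$ on $[4,5]$, and $\psi'=0$ on $[5,\infty)$. It is a linear combination of translates of $t|t|$. Put
\[
g_0(x)=(I-E)\psi(x)+E\phi(x),
\]
so that $\|g_0\|\le5\sqrt N$. If $x=g_0(x)$, then $(I-E)(x-\psi(x))+E(x-\phi(x))=0$. Comparing signs shows that no coordinate of $x$ exceeds $3$ in modulus. Hence $x=\psi(x)$ and $x=\phi(x)$.

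Fix $\theta\in[0,1]$, and set
\[
D_0=(1-\theta)I+\theta E,\qquad\Theta=\theta D_0^{-1}E,\qquad\Delta=\theta D_0^{-1}(I-E)\,{\rm diag}(1-\psi'(x)).
\]
The diagonal matrix $\Delta$ is nonnegative and is supported on the coordinates of modulus greater than $4$. Thus $\D\phi\,\Delta=0$, and
\[
I-\theta\D g_0=D_0\,(I-\Theta\D\phi)\,(I+\Delta).
\]
If $0<\theta<1$, the $j$-th block of $\Theta$ is $\vartheta_jI$ with $\vartheta_j/(1-\vartheta_j)=\varrho^{j-1}\theta/(1-\theta)$. At most one of these decreasing ratios lies in $(\sqrt\varrho,1/\sqrt\varrho)$. So $\Theta$ is within $\sqrt\varrho$ of a staircase, which is also true for $\theta=0$ and $\theta=1$. Step 3 now gives $\|(I-\theta\D g_0)^{-1}\|\le2C\varrho^{-k}$.

Finally, put $g(x)=R^{-1}\sigma(2-2\|x\|^2)\,g_0(Rx)$. The matrix $\D g(x)$ is within $40\sqrt N/R$ of $\sigma(2-2\|x\|^2)\,\D g_0(Rx)$. For $R$ large enough, $g$ is therefore $L$-admissible for an effective $L\ge R$. Its fixed point satisfies $\|x^*\|\le5\sqrt N/R<1/2$, so $Rx^*$ is a fixed point of $g_0$. The assertion follows from \eqref{fixphi}.
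\end{proof}

\subsection{From a program to a tensor}

We need two lemmas. The first uses the Newton--Schulz iteration for the sign function.

\begin{lemma}\label{L:poly}
Given an $L$-admissible program for $g$ and $\delta\in(0,1)$, one can compute in polynomial time a polynomial program for a map $\tilde g$ such that, on the ball of radius $1/\delta$, $\|\tilde g-g\|\le\delta$, $\|\D\tilde g-\D g\|\le\delta$, and all variables are effectively bounded.
\end{lemma}

\begin{proof}
Let $f_j$ be the $j$-th iterate of $f(t)=(3t-t^3)/2$. It is odd, and it is an increasing concave map of $[0,1]$ to itself. For $0<t\le1$,
\[
\frac{1-f(t)}{f(t)}=\frac{1-t}{t}\cdot\frac{2-t-t^2}{3-t^2}\le\frac23\cdot\frac{1-t}{t}.
\]
Hence $t(1-f_j(t))\le(2/3)^j$. By concavity, $t^2f_j'(t)\le2t(1-f_j(t/2))\le4(2/3)^j$. So $t^2f_j(t)$ approximates $t|t|$ on $[-1,1]$ to within $6(2/3)^j$, in value and in derivative.

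On the ball, the variables of the given program are bounded by an effective number $R-1$, and their gradients are effectively bounded. Replace each $t|t|$ by $t^2f_j(t/R)$. The original operations have effectively Lipschitz derivatives on $[-R,R]$. As long as the errors in values and gradients are below $1$, each operation therefore multiplies them by at most an effective number independent of $j$, and adds at most an effective multiple of $(2/3)^j$. A polynomially large $j$ suffices.
\end{proof}

\begin{lemma}\label{L:reg}
Let $0\ne X\in\R^n$ and $\eps,\omega>0$, and let $\Lambda$ be diagonal with $\Lambda_{ii}\ge\eps X_i^2+\omega\|X\|^2$. If $\|J^{-1}\Lambda\|\le G/2$ and $\omega\le\eps/(nG^2)$, then $\|(J+2\omega XX^\top)^{-1}\Lambda\|\le G$.
\end{lemma}

\begin{proof}
Row $i$ of $2\omega\Lambda^{-1}XX^\top$ has norm at most $2\omega|X_i|\|X\|/(\eps X_i^2+\omega\|X\|^2)\le\sqrt{\omega/\eps}$. So this matrix has norm at most $1/G$, while the least singular value of $\Lambda^{-1}J$ is at least $2/G$.
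\end{proof}

One cannot simply give each variable of the program its own equation. A general right-hand side would then corrupt the program, and the corrupted program need not define a bijection. We therefore multiply the unknown $x$ in the fixed point equation by a factor that is large when the residuals $r$ of the program are not tiny. In effect, the feedback is switched off before it becomes unreliable, and condition (iii) keeps the Jacobian nonsingular during the switch.

\begin{theorem}\label{T:sim}
Given an $L$-admissible program and $\tau\in(0,1)$, one can compute in polynomial time a number $\kappa$ and a $\kappa$-regular P-tensor $\A\in\mathbb T_{10,n}$ such that the solution $X=(s,x,z)\in\R\times\R^N\times\R^{n-N-1}$ of $\A X^9=\mathbf e_1$ satisfies $s\ge1/2$ and $\|x/s-x^*\|\le\tau$.
\end{theorem}

\begin{proof}
Fix $\delta>0$ with $200L^4\delta\le1$ and $10L^5\delta\le\tau$. Write the program of Lemma \ref{L:poly} as
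\[
z_i=Q_i(z_1,\dots,z_{i-1}),\qquad N<i\le M,\qquad\deg Q_i\le2.
\]
Denote the first $N$ coordinates of $z\in\R^M$ by $u$ and the last $N$ by $\out$, and put $n=1+N+M$. The remaining parameters $\eps,K,\omega,\omega'$ are chosen in this order, with $\eps\le\delta$ small enough. The symbol $O(\eps)$ stands for a quantity bounded by $\eps$ times an effective number that depends on none of these four parameters.

{\it Step 1: a first cubic map.} For $X=(s,x,z)\ne0$ put $\lambda=\omega\|X\|^2$, and define $Y=\Phi(X)=(\eta,\xi,r)$ by
\begin{equation}\label{Phi}
\begin{aligned}
\eta&=(s^2+\lambda)s,\\
\xi_i&=(s^2+\eps x_i^2+\lambda)x_i,&&1\le i\le N,\\
r_i&=(s^2+\delta\|x\|^2+\eps z_i^2+\lambda)z_i-s^2x_i,&&1\le i\le N,\\
r_i&=\Big(s^2+\eps\sum_{j\le i}z_j^2+\lambda\Big)z_i-s^3Q_i(z/s),&&N<i\le M.
\end{aligned}
\end{equation}
These are cubic forms. Let $\Lambda$ be the diagonal matrix of the $n$ factors in parentheses. Then $\D\Phi=J+2\omega XX^\top$, where $J$ is the Jacobian with $\lambda$ held fixed. The matrix $J$ is lower triangular, with $J_{ii}\ge\Lambda_{ii}$. Every other entry of row $i$ is a quadratic form in variables whose squares occur in $\Lambda_{ii}$ with weight at least $\eps$. So the entries of $\Lambda^{-1}J$ are effectively bounded, independently of $\omega$. Hence $\|J^{-1}\Lambda\|\le G/2$ for an effective $G\ge1$ that does not depend on $\omega$. For $\omega$ small enough, Lemma \ref{L:reg} and the identity $\D\Phi(X)X=3Y$ give
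\begin{equation}\label{Phibound}
\|\D\Phi^{-1}\|\le\frac{G}{s^2+\lambda},\qquad\|X\|^3\le\frac{3G}{\omega}\|Y\|.
\end{equation}

We record two facts for $s=1$. First, $\Lambda_{ii}\ge\eta$, and the terms subtracted in \eqref{Phi} are effectively bounded multiples of the corresponding $\Lambda_{ii}$. Therefore
\begin{equation}\label{bounded}
\|r\|\le\eta\ \text{ and }\ \|x\|\le\max\{\|z\|,\sqrt{34G/\eps}\}\quad\Longrightarrow\quad\|X\|\le C_1,
\end{equation}
where $C_1$ is effective and independent of $\omega$. We require $\omega C_1^2\le\eps$, so that $\lambda\le\eps$ in this situation. Second,
\begin{equation}\label{accurate}
\lambda\le\eps\ \text{ and }\ \|r\|\le\eps\quad\Longrightarrow\quad\|u\|\le\delta^{-1/2}\ \text{ and }\ z=\hat z(u)+O(\eps),
\end{equation}
where $\hat z(u)$ is the exact run of the program on $u$. Indeed, the third line of \eqref{Phi} gives $\|u\|\le\|x\|/(1+\delta\|x\|^2)+\eps\le\delta^{-1/2}$. If $z_1,\dots,z_{i-1}$ are within $1$ of the exact run, the fourth line gives $|z_i|\le|Q_i(z)|+\eps$ and then $z_i=Q_i(z)+O(\eps)$. So \eqref{accurate} follows by induction on $i$.

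{\it Step 2: the tensor.} Put $K=136G/\eps^2$ and
\[
\lambda'=\omega'\|Y\|^2,\qquad W=\eta^2+K\|r\|^2+\eps\|\xi\|^2+\lambda',\qquad\gamma(X)=s^8\out.
\]
With $Y=\Phi(X)$, define
\begin{equation}\label{tensor}
\A X^9=\Big((\eta^2+\lambda')\eta,\ \ W\xi-\gamma(X),\ \ \big((r_i^2+\lambda')r_i\big)_{1\le i\le M}\Big).
\end{equation}
The components are forms of degree nine, and their coefficients can be computed in polynomial time. If $s\ne0$, the first component has the sign of $s$. If $s=0$, each component is a positive multiple of the corresponding coordinate of $X$. So $\A$ is a P-tensor.

Let $\Gamma$ be the $N\times N$ matrix formed by the $\xi$-columns of $\D\gamma\,\D\Phi^{-1}$, and put
\[
H=I+2\eps\xi\xi^\top/W,\qquad\Sigma=WH-\Gamma.
\]
Thus $\Sigma$ is the derivative of the middle block of \eqref{tensor} with respect to $\xi$, when $\eta$, $r$ and $\lambda'$ are held fixed.

{\it Step 3: for every $X\ne0$ and every $\omega'>0$, we have $\|\Sigma^{-1}\|\le2L/W$.} If $s=0$, then $\Gamma=0$ and this is clear. Otherwise we may take $s=1$, since $\Sigma$ and $W$ are both homogeneous of degree six in $X$.

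For a unit vector $\dot\xi$, let $\dot X=(\dot s,\dot x,\dot z)=\D\Phi^{-1}(0,\dot\xi,0)$ and $\dot\lambda=2\omega X^\top\dot X$. Then $\|\dot X\|\le G$ by \eqref{Phibound}. The first line of \eqref{Phi} gives $(3+\lambda)\dot s=-\dot\lambda$, and hence $|\dot s|\|X\|\le2G$. Since
\[
\Gamma\dot\xi=\dot z_{\rm out}+8\dot s\,\out,
\]
we get $\|\Gamma\|\le17G\le17G\eta^2$. If $W\ge34G\eta^2$, the least singular value of $\Sigma$ is at least $W/2$, and we are done.

Suppose that $W<34G\eta^2$. Then $\|r\|\le\eps\eta/2$ and $\|x\|\le\|\xi\|/\eta\le\sqrt{34G/\eps}$. By \eqref{bounded}, $\|X\|\le C_1$ and $\lambda\le\eps$. So $\|r\|\le\eps$, and \eqref{accurate} applies. Also $|\dot s|\le|\dot\lambda|\le2\omega C_1G$. We take $\omega$ so small that all terms containing $\dot s$ or $\dot\lambda$, in $\Gamma\dot\xi$ and in the derivative of \eqref{Phi}, are at most $\eps$.

Put $\theta=1/(1+\delta\|x\|^2)$. Differentiating the second line of \eqref{Phi} gives $(1+3\eps x_i^2+\lambda)\dot x_i=\dot\xi_i+O(\eps)$. Since $\theta x_i^2\le1/\delta$, it follows that
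\[
\|\dot x\|\le2,\qquad\theta\dot x=\theta\dot\xi+O(\eps).
\]
Differentiating the third line and multiplying by $\theta$, we obtain
\[
\dot u=\theta\dot\xi-\nu u+O(\eps),\qquad\nu=2\delta\theta\,x^\top\dot x,\qquad|\nu|\le2\sqrt\delta.
\]
In particular $\|\dot u\|\le4$. The fourth line gives $\dot z_i=\nabla Q_i(\hat z(u))^\top\dot z+O(\eps)$, by induction on $i$. Hence $\Gamma\dot\xi=\D\tilde g(u)\dot u+O(\eps)$. Now $\|\D\tilde g(u)-\D g(u)\|\le\delta$, and $\|\D g(u)u\|\le L$ because $\D g(u)=0$ for $\|u\|\ge1$. Consequently
\begin{equation}\label{Gamma}
\|\Gamma-\theta\D g(u)\|\le6L\sqrt\delta+O(\eps).
\end{equation}

Since $W\ge1$, we have $\|H^{-1}\|\le1$ and $\|I-H^{-1}\|\le\min\{1,2\eps\|\xi\|^2\}$. If $\eps\|x\|^2\ge1$, then $\theta\le\eps/\delta$. Otherwise $\|\xi\|\le3\|x\|$. In both cases $\theta\|I-H^{-1}\|\le18\eps/\delta$. By \eqref{Gamma}, the matrix $\Sigma H^{-1}/W=I-\Gamma H^{-1}/W$ is therefore within $7L\sqrt\delta\le1/(2L)$ of $I-(\theta/W)\D g(u)$. Condition (iii) now yields $\|\Sigma^{-1}\|\le2L/W$.

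{\it Step 4: regularity.} Let $\Lambda'$ be the diagonal matrix with entries $\eta^2+\lambda'$, $W$ (repeated $N$ times) and $r_i^2+\lambda'$. Then $\Lambda'_{ii}\ge\eps Y_i^2+\omega'\|Y\|^2$, and
\[
\D(\A X^9)\,\D\Phi^{-1}=J'+2\omega'YY^\top,
\]
where $J'$ is the derivative of \eqref{tensor} with respect to $Y$ at fixed $\lambda'$. In the rows of $\eta$ and $r$, the matrix $\Lambda'^{-1}J'$ has only diagonal entries, and they are at least $1$. Its $\xi$-block is $\Sigma/W$, whose inverse has norm at most $2L$ by Step 3. The other entries in the rows of $\xi$ come from $2\eta\xi/W$, $2K\xi r^\top/W$ and $\D\gamma\,\D\Phi^{-1}/W$. They are effectively bounded, independently of $\omega'$, because $W\ge\eps\|Y\|^2$ and, by \eqref{Phibound},
\[
\|\D\gamma\,\D\Phi^{-1}\|\le9\|X\|^8\cdot\frac{G}{\omega\|X\|^2}\le81(G/\omega)^3\|Y\|^2.
\]
So $\|J'^{-1}\Lambda'\|\le G'/2$ for an effective $G'\ge1$ independent of $\omega'$. Take $\omega'=\eps/(nG'^2)$. For $\|X\|=1$, Lemma \ref{L:reg} and \eqref{Phibound} give
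\[
\|\D(\A X^9)^{-1}\|\le\frac G\omega\cdot\frac{G'}{\omega'\|Y\|^2}\le\frac{9G^3G'}{\omega^3\omega'}=:\kappa.
\]

{\it Step 5: the solution.} If $\A X^9=\mathbf e_1$, then $s>0$, $r=0$ and $W\xi=\gamma$. These relations are homogeneous, so we divide $X$ by $s$ and keep the same letters. Then $\|x\|\le\|\xi\|\le\|\out\|$. Hence \eqref{bounded} and \eqref{accurate} apply, and
\[
\|\out-g(u)\|\le\delta+O(\eps),\qquad\|x\|\le\|\xi\|\le2L.
\]
It follows that $W=1+O(\eps)$, that $x=\out+O(\eps)$, and that $\|u-x\|\le8\delta L^3+O(\eps)$. Thus $\|x-g(x)\|\le10\delta L^4$, and \eqref{errbound} gives $\|x-x^*\|\le\tau$. At this normalized point the first component of \eqref{tensor} is $1+O(\eps)$, so the original value of $s$ is at least $1/2$.
\end{proof}

\section{Algorithm and complexity results}\label{S:alg}

We first give an algorithm for all regular TAVEs, and then combine it with Section \ref{S:hard}.

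\subsection{Algorithm}

The algorithm is a piecewise linear continuation method (see \cite{AG}). It always starts from $x_0=(1,\dots,1)^\top$, the point used in the experiments of \cite{LYHQ}. Each step takes polynomial time, but the number of steps may be exponential. What matters here is that every iterate can be recognized without knowing the earlier ones.

\begin{theorem}\label{T:upper}
For every even $p\ge2$, RTAVE$(p)$ reduces to SVL in polynomial time.
\end{theorem}

\begin{proof}
We may assume $b\ne0$. Since $n\ge3$, there is a rational $w\ne0$ orthogonal to $F(x_0)$ and to $b$. The polygonal path $\Pi$ from $F(x_0)$ through $w$ to $b$ keeps an effective distance from the origin. By \eqref{growth}, there are effective numbers $\rho,R,d$ such that $\Omega=\{\rho<\|x\|<R\}$ contains $F^{-1}(\Pi)$, and $F(x)$ is at distance at least $d$ from $\Pi$ whenever $x$ is within $\rho/2$ of $\partial\Omega$. The estimates below are made on $\{\rho/4\le\|x\|\le R+\rho\}$, and $C$ denotes a sufficiently large effective number independent of $\mu$ and $h$.

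For small $\mu>0$, obtain $F_\mu$ from $F$ by replacing $|t|$ with $(t^2+\mu^2)/(2\mu)$ when $|t|<\mu$. Let $x'$ be $x$ with its coordinates of modulus less than $\mu$ set to zero. Then $\D F_\mu(x)$ is within $C\mu$ of an element of $\V(x')$. For $\mu$ small enough, it follows that $\|\D F_\mu^{-1}\|\le C$. Also, $\D F_\mu$ is $(C/\mu)$-Lipschitz.

Let $\hat F$ be the piecewise linear interpolant of $F_\mu$ on the standard (Kuhn) triangulation of mesh $h$, where $1/h$ is an integer. It can be evaluated exactly in polynomial time, $\hat F(x_0)=F(x_0)$, and $\|\D\hat F-\D F_\mu\|\le Ch/\mu$ on each simplex. Choose $\mu$, and then $h$ and $\varrho\le\rho/2$, small enough for the following to hold:
\begin{itemize}
\item $\|\hat F-F\|<\min\{d,{\rm Tol}\}$;
\item for every $x\in\Omega$, the map $v\mapsto v-\D F_\mu(x)^{-1}\hat F(v)$ is $\frac12$-Lipschitz on the ball $\|v-x\|\le\varrho$.
\end{itemize}

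Let $y\in\Pi$. The first property and Theorem \ref{T:char} give $\deg(\hat F,\Omega,y)=\deg(F,\Omega,y)=\pm1$. By the second, each preimage of $y$ in $\Omega$ is isolated and has index ${\rm sign}\det\D F_\mu$, which is constant on $\Omega$. So $y$ has exactly one preimage in $\Omega$, and it is farther than $\rho/2$ from $\partial\Omega$.

Place rational points $y_0=F(x_0),y_1,\dots,y_T=b$ along $\Pi$, evenly on each segment, with $T=2^k-1$ and $\|y_{t+1}-y_t\|\le\varrho/(2C)$. Let $x_t$ be the preimage of $y_t$ in $\Omega$. It solves a nonsingular linear system attached to one simplex, so it is rational of polynomial size. Let $v_t$ encode $(t,x_t)$ in lowest terms, padded to a fixed length. To verify a label, one checks that $x\in\Omega$ and $\hat F(x)=y_t$. To find the successor, one starts from $x_t$ and iterates
\[
v\ \longleftarrow\ v-\D F_\mu(x_t)^{-1}\big(\hat F(v)-y_{t+1}\big).
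\]
This map sends the ball of radius $\varrho$ about $x_t$ to itself and halves the distance to $x_{t+1}$. After polynomially many iterations, continued fractions recover $x_{t+1}$ exactly \cite{GLS}. We have obtained an instance of SVL, and $\|F(x_T)-b\|\le{\rm Tol}$.
\end{proof}

\subsection{Complexity results}

We can now prove the main theorem.

\begin{theorem}\label{T:main}
For every even $p\ge10$, the problems RTAVE$(p)$ and SVL reduce to each other in polynomial time. Hence RTAVE$(p)$ is complete for PromiseUEOPL. It remains complete when $\A$ is required to be a P-tensor and either $\B=0$ or $\B=-\mathcal I$ is prescribed.
\end{theorem}

\begin{proof}
One reduction is Theorem \ref{T:upper}. For the other, apply Proposition \ref{P:line} to an instance of SVL, and then Theorem \ref{T:sim} with $\tau=1/(2L)$. We obtain a $\kappa$-regular P-tensor $\A_0$ of order ten. The solution of $\A_0X^9=\mathbf e_1$ has $m$ designated coordinates of modulus at least $1/(4L)$, and their signs give $v_T$.

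Define $\A$ by $\A X^{p-1}=\|X\|^{p-10}\A_0X^9$. It is again a P-tensor. For $\|X\|=1$, Euler's identity gives
\[
\D(\A X^{p-1})=\D(\A_0X^9)\Big(I+\frac{p-10}{9}XX^\top\Big),
\]
so $\A$ is $\kappa$-regular. The solution of $\A X^{p-1}=\mathbf e_1$ is a positive multiple of the previous one, and by \eqref{growth} the factor has an effective lower bound. By \eqref{growth} and regularity, the inverse of $X\mapsto\A X^{p-1}$ has an effective Lipschitz constant on the ball of radius $1/2$ about $\mathbf e_1$. Hence, for an effective ${\rm Tol}$, every $X$ with $\|\A X^{p-1}-\mathbf e_1\|\le{\rm Tol}$ has the same designated signs. This settles the case $\B=0$.

For $c\ge2(p-1)\kappa$, the pair $(c\A,-\mathcal I)$ is $(2\kappa/c)$-regular, because on the unit sphere the second tensor changes $V$ by a matrix of norm at most $p-1$. Suppose that $X$ solves the corresponding system with right-hand side $c\,\mathbf e_1$ and residual at most $1$. By \eqref{growth},
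\[
\|\A X^{p-1}-\mathbf e_1\|\le\frac{1+\|X\|^{p-1}}{c}\le\frac{1+(p-1)\kappa\|\A X^{p-1}\|}{c}.
\]
For $c$ large enough, this forces $\|\A X^{p-1}-\mathbf e_1\|\le{\rm Tol}$, which settles the case $\B=-\mathcal I$. Completeness follows from Theorem \ref{T:svl}.
\end{proof}

Theorems \ref{T:svl}, \ref{T:upper} and \ref{T:main} have the following consequence.

\begin{corollary}
Suppose that RTAVE$(10)$ with $\B=0$ has a polynomial-time algorithm. Then so has RTAVE$(p)$ for every even $p$, including the matrix case $p=2$, and so has every problem in PromiseUEOPL. Under the cryptographic assumptions of Theorem \ref{T:svl}, no such algorithm exists.
\end{corollary}

\section{Conclusions}\label{S:conc}

In dimension at least three, stable unique solvability of TAVEs is equivalent to equality of the two orders together with nonsingularity of the generalized Jacobian off the origin. Such systems can be solved from a fixed starting point. From order ten on, however, solving them is complete for PromiseUEOPL, even without the absolute value term. Symmetric equations of order four are an exception, because there regularity forces convexity or concavity.

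Several questions remain. Our hard map is built from the composition of two cubic maps, and we have not proved hardness in the orders $2$, $4$, $6$ and $8$; the first of these is the P-matrix complementarity problem. We do not know the complexity for regular symmetric tensors of order at least six. Finally, for $p<q$ we have shown that uniqueness is never stable, but we have not addressed existence.

\end{document}
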